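# Path length of weighted fusion penalties beyond distance-decreasing weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell_1$-fusion penalty aggregates $K$ groups of observations along a piecewise linear path, and a homotopy algorithm visits every segment of this path. For a single feature, Chiquet, Gutierrez and Rigaill proved that distance-decreasing weights give a tree, hence at most $K$ segments. This paper studies how far their assumption can be relaxed. For one feature and arbitrary positive weights, we prove that the worst case is exactly $2^K-K$ segments, whatever the group sizes. If the weights are within a factor $R$ of distance-decreasing weights, the path has $\mathcal O(Kn^{5/2}\sqrt R)$ segments, where $n$ is the sample size. The exponent of $R$ is optimal among bounds that are polynomial in $n$. In particular, the one-way Cas-ANOVA path has length polynomial in $n$. Some dependence on $n$ is needed: with very unequal group sizes, arbitrarily small relative perturbations of the fused-ANOVA weights attain $2^K-K$ segments. Finally, when Gaussian or exponential weights are computed from the Euclidean distance across three features, the $\ell_1$-Clusterpath of $n$ points can have $2^{\Omega(\sqrt n)}$ segments.

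## 1 Introduction

Fusion penalties turn the aggregation of many conditions into a convex problem. As the penalty increases, the fitted means move along straight lines and change direction when clusters fuse or split. The number of linear segments is the number of steps of an exact homotopy algorithm. It also measures the size of the structure that the user has to interpret.

This number depends on the weights of the penalty. Chiquet, Gutierrez and Rigaill (2017) showed that, for one feature, no split occurs when each weight is the product of the two group sizes and of a decreasing function of the distance between the two empirical means. Their fused-ANOVA procedure rests on this theorem.

The assumption is rigid, however. It fails for the Cas-ANOVA weights as soon as the design is unbalanced, and it fails when distances are computed across several features. The theorem gives no information in these cases. Two questions follow: $i)$ how long can the path be without any assumption, and $ii)$ how quickly does it grow when the weights move away from the distance-decreasing family?

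We answer the first question exactly. For the second, we find the optimal power of the distortion of the weights. Section 2 gives the setting and relates the results to earlier work. Section 3 describes the path through its level sets. Section 4 treats arbitrary weights, and Section 5 treats weights of bounded distortion, both for one feature. Section 6 gives an exponentially long path with three features. The proofs of the theorems are in the Appendix.

## 2 A framework for measuring the path

Consider $K$ groups with integer sizes $n_k\ge1$ and empirical means $y_k\in\mathbb R$, and let $n=\sum_k n_k$. For symmetric weights $w_{k\ell}>0$ and $\lambda\geq0$, define

$$
\beta(\lambda)=\operatorname*{argmin}_{\beta\in\mathbb R^K}\ \frac12\sum_{k=1}^K n_k(y_k-\beta_k)^2+\lambda\sum_{k<\ell}w_{k\ell}|\beta_k-\beta_\ell| .\tag{1}
$$

Clustering is the case where all $n_k=1$. The path $\lambda\mapsto\beta(\lambda)$ is continuous and piecewise affine. We write $N$ for its number of *segments*, the maximal intervals on which it is affine, including the last, constant one. The $N-1$ boundaries between segments are the *kinks*. Multiplying all the means, or all the weights, by a positive constant leaves $N$ unchanged.

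We say that the weights have *distortion at most* $R\geq1$ if there is a nonincreasing function $f:[0,\infty)\to(0,\infty)$ such that

$$
n_kn_\ell\, f(|y_k-y_\ell|)\ \le\ w_{k\ell}\ \le\ R\,n_kn_\ell\, f(|y_k-y_\ell|)\qquad\text{for all }k\ne\ell.\tag{2}
$$

Distance-decreasing weights have $R=1$. The fused-ANOVA weights are the example $f(d)=\exp(-\alpha\sqrt n\,d)$. No regularity or rate of decay is required of $f$. Thus (2) does not bound the ratio between the largest and the smallest weight.

**Relation to earlier work.** Hoefling (2010) and Tibshirani and Taylor (2011) gave homotopy algorithms for fusion penalties on general graphs. Hocking et al. (2011) used such penalties for clustering, and Bondell and Reich (2009) for the analysis of variance. Weights that guarantee a tree were found by Hocking et al. (2011), Chiquet et al. (2017) and Chi and Steinerberger (2019).

Less is known when splits occur. For weights supported on a chain, Bento, Furmaniak and Ray (2018) proved that the worst case is $\Theta(K^2)$. For the Lasso with $K$ variables, Mairal and Yu (2012) proved that it is exactly $(3^K+1)/2$. Chiquet et al. (2017, Section 5 of the arXiv version) state that this last value carries over to (1). Theorem 1 corrects that statement.

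The level sets of (1) are minimum cuts in a network with two parameters (Hochbaum, 2001; Chambolle, 2005). Networks with exponentially many parametric minimum cuts were built by Carstensen (1983) and Mulmuley (1999), and, for two monotone parameters, by Allman, Lo and McCormick (2022). These are the closest earlier results. Exponential growth for unrestricted weights can be drawn from them, and we do not claim that phenomenon as new. To our knowledge, neither the exact worst case of (1) nor a polynomial bound under (2) was known.

**Contributions.**

- For every choice of group sizes, the maximum of $N$ over the means and the positive weights is $2^K-K$ (Theorem 1). For suitable sizes it is attained arbitrarily close to the fused-ANOVA weights (Corollary 1).
- Under (2), $N\le 60Kn^{5/2}\sqrt R$ for every $f$ (Theorem 2). This gives a bound polynomial in $n$ for one-way Cas-ANOVA (Corollary 2).
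- No bound of the form $\mathrm{poly}(n)\,R^{\gamma}$ with $\gamma<1/2$ holds, even when all $n_k=1$ (Theorem 3).
- With three features, the $\ell_1$-penalty, and Gaussian or exponential weights based on the joint distance, $N$ can be $2^{\Omega(\sqrt n)}$ (Theorem 4).

**A small example.** Take three groups of size one, with $y=(0,3,49)$, $w_{12}=1$, $w_{13}=13$ and $w_{23}=7$. Groups 1 and 2 fuse at $\lambda=3/8$. Group 3 pulls harder on group 1, so the pair splits at $\lambda=3/4$, in reversed order. Groups 1 and 3 fuse at $49/32$, and group 2 joins them at $43/24$. There are $5=2^3-3$ segments. The distant group has made the other two run through their own path forward and then backward. Theorem 1 iterates this mechanism.

## 3 Optimality conditions and level sets

It is convenient to put the parameter on the data. For $\theta\in\mathbb R$, let

$$
x(\theta)=\operatorname*{argmin}_{x\in\mathbb R^K}\ \frac12\sum_k n_k(\theta y_k-x_k)^2+\sum_{k<\ell}w_{k\ell}|x_k-x_\ell| .
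$$

For $\theta>0$ we have $x(\theta)=\theta\beta(1/\theta)$, so $x$ has exactly $N-1$ kinks in $(0,\infty)$. Moreover $x(-\theta)=-x(\theta)$. The solution depends continuously on the vector $\theta y$. Its coordinates lie between the extreme coordinates of $\theta y$, since truncation to that range increases neither term of the criterion.

A vector $x$ is optimal if and only if

$$
n_k(x_k-\theta y_k)+\sum_{\ell\ne k}w_{k\ell}\tau_{k\ell}=0\qquad\text{for all }k,\tag{3}
$$

for some $\tau_{k\ell}=-\tau_{\ell k}\in[-1,1]$ such that $\tau_{k\ell}=1$ whenever $x_k>x_\ell$. For small $|\theta|$ all groups are fused, as the choice $\tau_{k\ell}=\theta n_kn_\ell(y_k-y_\ell)/(nw_{k\ell})$ shows.

For disjoint sets of groups $S$ and $T$, write

$$
n_S=\sum_{k\in S}n_k,\qquad Y_S=\sum_{k\in S}n_ky_k,\qquad \bar y_S=\frac{Y_S}{n_S},\qquad w(S,T)=\sum_{k\in S,\,\ell\in T}w_{k\ell},
$$

and let $c(S)=w(S,S^c)$. Summing (3) over $S$ gives

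$$
\sum_{k\in S}n_kx_k=\theta Y_S-\sum_{k\in S,\,\ell\notin S}w_{k\ell}\tau_{k\ell}\ \ge\ \theta Y_S-c(S).\tag{4}
$$

A nonempty proper subset $S$ is a *level set* at $\theta$ if $\min_S x(\theta)>\max_{S^c}x(\theta)$. In that case (4) is an equality. The level sets at a given $\theta$ are nested. The *lifetime* of $S$ is the set of $\theta>0$ at which $S$ is a level set. Finally, put

$$
\Phi_S(\theta,t)=\theta Y_S-t\,n_S-c(S).
$$

Part (a) of the next lemma is the classical correspondence with minimum cuts.

**Lemma 1.** *(a) A nonempty proper subset $S$ is a level set at $\theta$ if and only if, for some $t$, it is the unique maximizer of $U\mapsto\Phi_U(\theta,t)$ over all subsets $U$.*

*(b) Every nonempty lifetime is an open interval with a positive left endpoint. The kinks of $x$ in $(0,\infty)$ are exactly the finite endpoints of these intervals.*

*Proof.* By (4),

$$
\Phi_U(\theta,t)\le\sum_{k\in U}n_k(x_k-t)\le\sum_k n_k(x_k-t)_+ .
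$$

Both inequalities are equalities for $U=\{x>t\}$ and for $U=\{x\ge t\}$. The second is strict unless $U$ lies between these two sets. So the maximizer is unique exactly when the two sets coincide, which proves (a).

The pairs $(\theta,t)$ with $\theta>0$ at which $S$ is the unique maximizer form an open convex set. The lifetime is its projection, and it avoids small $\theta$, where all groups are fused.

On an open interval containing no endpoint, the family of level sets is constant. Each cluster is the difference of two consecutive members of this family, completed by the empty and the full set. Equality in (4) then shows that its value is affine in $\theta$.

Conversely, suppose that $x$ is affine near a finite endpoint $\theta_0$ of the lifetime of $S$. Equality in (4) holds on one side of $\theta_0$, hence on both. As the weights are positive, this forces $\tau_{k\ell}=1$, and so $x_k\ge x_\ell$, near $\theta_0$ for all $k\in S$ and $\ell\notin S$. But one of these differences $x_k-x_\ell$ vanishes at $\theta_0$ and is positive on one side. Being affine, it is negative on the other side, a contradiction. ∎

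Since $\lambda=1/\theta$, left endpoints are fusions and finite right endpoints are splits. If the means are distinct, exactly $K-1$ lifetimes are unbounded, because $x(\theta)/\theta\to y$ as $\theta\to\infty$.

**Lemma 2.** *If paths with at most $N$ segments converge pointwise on $(0,\infty)$ to a continuous path, then the limit has at most $N$ segments.*

*Proof.* Pass to a subsequence along which the number of kinks is constant and the kinks converge in $[0,\infty]$. The limit path is affine between consecutive limit positions. ∎

## 4 The exact worst case for arbitrary weights

**Theorem 1.** *For any group sizes $n_1,\dots,n_K$, the maximum number of segments of (1), over all means and all positive weights, is $2^K-K$.*

The proof is in Appendix A.1. It has two ingredients:

1. A level set has an above-average mean, so a set and its complement cannot both occur along the path.
2. A distant new group, with weights affine in the existing means, shifts the parameter $\theta$ seen by the other groups. They then run through both halves of the odd function $x(\theta)$.

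Both ingredients are inspired by Mairal and Yu (2012), who exclude opposite sign patterns of the Lasso and add a variable that replays a reflected path. On our extremal path, every bipartition of the groups appears. There are $2^{K-1}-1$ fusions and $2^{K-1}-K$ splits, all at different values of $\lambda$.

When the sizes may be chosen, the extremal weights can be almost distance-decreasing.

**Corollary 1.** *For every $K\geq2$ and $\varepsilon\in(0,1)$, there are group sizes with the following property. Let $f$ be any positive function that is continuous at $0$, possibly depending on the sizes. Then some means and weights satisfy*

$$
\left|\frac{w_{k\ell}}{n_kn_\ell f(|y_k-y_\ell|)}-1\right|\le\varepsilon\quad\text{for all }k\neq\ell,\qquad\text{and}\qquad N=2^K-K.
$$

This applies to the default weights $n_kn_\ell$ and to the fused-ANOVA weights. If complexity is measured by $K$ alone, the worst case therefore jumps from $K$ to $2^K-K$ as soon as $R>1$. The next section shows that this requires a sample size exponential in $K$.

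## 5 A square-root law for nearly distance-decreasing weights

**Theorem 2.** *If the weights of (1) have distortion at most $R$, then*

$$
N\le 60\,K\,n^{5/2}\sqrt R .
$$

The proof is in Appendix A.2. It follows the successive level sets $S$ having a given size $n_S$, along which $Y_S$ increases.

1. When one set replaces another, the elapsed time multiplied by the gain in $Y_S$ is at least four times the weight between the entering and the leaving groups. The Cauchy–Schwarz inequality turns this into a square root.
2. This is not enough, since $f$ may make that weight arbitrarily small. Here we use the order of the real line. If the entering groups all lie to the right of the leaving ones, the gain is large. Otherwise, some of them are only weakly tied to the others, and this forces a large gain shortly afterwards.
3. Wide gaps between the means are never crossed, which removes any dependence on the spread of the data.

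**Corollary 2.** *For distinct means and the Cas-ANOVA weights $w_{k\ell}=\sqrt{n_k+n_\ell}\,/\,|y_k-y_\ell|$, the path of (1) satisfies*

$$
N\le60\,K\,n^{5/2}\,(n_{\max}/n_{\min})^{3/4}\le 60\,K\,n^{13/4},
$$

*where $n_{\max}$ and $n_{\min}$ are the largest and smallest group sizes.*

*Proof.* The quantity $\sqrt{n_k+n_\ell}/(n_kn_\ell)$ decreases in each size, so it lies between $\sqrt2\,n_{\max}^{-3/2}$ and $\sqrt2\,n_{\min}^{-3/2}$. Let $d_0$ be the smallest distance between two means. Then (2) holds with $f(d)=\sqrt2\,n_{\max}^{-3/2}/\max(d,d_0)$ and $R=(n_{\max}/n_{\min})^{3/2}$. ∎

The square root cannot be improved, even in the clustering case.

**Theorem 3.** *Let $q\ge1$ be an integer, $K=n=2q^3+2$ and $R=n^2(q+2)^{4q}$. With all $n_k=1$, there are means and weights $w_{k\ell}\in[1,R]$ such that*

$$
N\ge\frac{\sqrt R}{55\,n}.
$$

These weights satisfy (2) with $f\equiv1$. Since $R$ grows faster than every power of $n$, no bound $\mathrm{poly}(n)R^\gamma$ with $\gamma<1/2$ is possible.

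The proof is in Appendix A.3. It makes the cut behave like the square of a number written in positional notation, an idea that we take from the parametric cut examples of Carstensen (1983) and Mulmuley (1999). To reach the exponent $1/2$, we use a large base in which almost all digits are allowed.

**Remark (on the polynomial factor).** We do not claim that the factor $Kn^{5/2}$ is optimal. Corollary 1 shows that it cannot be replaced by a polynomial in $K$ alone, for any fixed $R>1$.

## 6 Exponentially long paths with three features

For points $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$, the $\ell_1$-Clusterpath with kernel weights minimizes

$$
\frac12\sum_i\|\mathbf y_i-\boldsymbol\beta_i\|_2^2+\lambda\sum_{i<j}e^{-\alpha\|\mathbf y_i-\mathbf y_j\|_2^\nu}\,\|\boldsymbol\beta_i-\boldsymbol\beta_j\|_1 .\tag{5}
$$

The case $\nu=2$ gives the Gaussian weights of Hocking et al. (2011), and $\nu=1$ gives exponential weights. Each coordinate of (5) is an instance of (1). For $p=1$ the path is a tree, by the theorem of Chiquet et al. (2017).

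**Theorem 4.** *Fix $\alpha,\nu>0$. For every $K\ge2$, there are $n=K(8K-5)$ points in $\mathbb R^3$ for which the path of (5) has at least $2^K-K=2^{\Omega(\sqrt n)}$ segments.*

The proof, in Appendix A.4, replaces each group of Theorem 1 by a tightly linked string of points. In three dimensions these strings can be arranged so that every two of them interact with a prescribed weight.

**Remark (on the scope).** Weights that decrease with the joint distance thus guarantee neither a tree nor a path of polynomial length. We leave the case of two features open. All the examples in this paper are finely tuned, and they make no prediction about typical data.

## A Proofs

### A.1 Theorem 1 and Corollary 1: the exact worst case

#### A.1.1 Upper bound

By Lemma 2 we may assume that the means are distinct. Let $\bar y$ be the overall mean. By (4), the weighted mean of $x(\theta)$ is $\theta\bar y$. If $S$ is a level set at $\theta>0$, then

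$$
\theta Y_S=\sum_{k\in S}n_kx_k+c(S)>n_S\,\theta\bar y ,
$$

so $\bar y_S>\bar y$. This cannot hold for both $S$ and $S^c$. Hence at most $2^{K-1}-1$ lifetimes are nonempty, and $K-1$ of them are unbounded. Lemma 1 gives

$$
N-1\le2(2^{K-1}-1)-(K-1)=2^K-K-1 .
$$

#### A.1.2 Adding one group

Take an instance with $K$ groups, distinct nonnegative means, and $E$ kinks in $(0,\infty)$. We add a group $0$ of any prescribed size $n_0$ so that the new instance has distinct nonnegative means and at least $2E+K$ kinks. Starting from $K=1$, $y_1=0$ and $E=0$, induction then gives $2^K-K-1$ kinks.

Let $y^*=\max_ky_k$. Choose $M>1$ such that all kinks of $x$ are smaller than $M-1$. By Lemma 1 and symmetry, the coordinates of $x(\theta)$ are distinct for $|\theta|\ge M-1$. With $n=n_1+\dots+n_K$, choose

$$
a>2My^*,\qquad w_{0k}=n_k(a-My_k),\qquad y_0>\frac{n_0+n}{n_0}\,(a+y^*).
$$

Note that $w_{0k}>n_ka/2>0$.

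**The new solution.** Put $\xi_k(\theta)=a+x_k(\theta-M)$. Equation (3) at $\theta-M$ reads

$$
n_k(\xi_k-\theta y_k)+\sum_{\ell\ne0,k}w_{k\ell}\tau_{k\ell}=w_{0k}.\tag{6}
$$

For $\theta\ge0$, let $z(\theta)$ be the unique solution of

$$
n_0z+\sum_{k=1}^Kn_k\min(z,\xi_k)=\theta\sum_{k=0}^Kn_ky_k .\tag{7}
$$

The left side is at most $(n_0+n)z$, so $z\ge\theta n_0y_0/(n_0+n)\ge0$. Also $\xi_k\le a+(\theta-M)_+\,y^*$. Therefore, for every $k$,

$$
z>\xi_k\quad\text{if }\theta\ge1,\qquad\qquad \xi_k-z\le a\quad\text{if }0\le\theta\le1.\tag{8}
$$

We claim that the new solution is $\tilde x_0=z$ and $\tilde x_k=\min(z,\xi_k)$. Keep the $\tau_{k\ell}$ of (6). They remain valid because $\tilde x_k>\tilde x_\ell$ implies $\xi_k>\xi_\ell$. Set

$$
\tau_{0k}=-\tau_{k0}=1-\frac{n_k(\xi_k-z)_+}{w_{0k}} .
$$

This number lies in $[-1,1]$ by (8). It equals $1$ when $\tilde x_0>\tilde x_k$, and $\tilde x_0<\tilde x_k$ never happens. For $k\ge1$, condition (3) now follows from (6). The sum of all $K+1$ conditions is (7), so the condition for group $0$ holds too.

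**Counting the kinks.** For $\theta\ge1$ we have $\tilde x_k=\xi_k$ for $k\geq1$. Since $x$ is odd, each of its positive kinks $\theta^*$ yields two kinks $M\pm\theta^*$ of $\tilde x$. This gives $2E$ kinks in $(1,\infty)$.

On $[0,1]$ the $\xi_k$ are distinct, so their order is fixed. There, the set $\{0\}\cup\{\ell:\xi_\ell>\xi_k\}$ is a level set exactly when $z>\xi_k$, which holds at $\theta=1$. The left endpoint of its lifetime is thus a point of $(0,1)$ where $z=\xi_k$. These $K$ points are distinct because the $\xi_k$ are. By Lemma 1 they are $K$ further kinks. This proves Theorem 1. ∎

#### A.1.3 Proof of Corollary 1

At each step, take $a=n_0$ to be an integer larger than $2My^*/\varepsilon$. Then $w_{0k}=n_0n_k(1-My_k/n_0)$. So all the final weights satisfy $1-\varepsilon/2\le w_{k\ell}/(n_kn_\ell)\le1$.

Now multiply the weights by $f(0)$ and the means by $\delta>0$. This preserves $N$. Since $f(\delta|y_k-y_\ell|)\to f(0)$ as $\delta\to0$, a small $\delta$ gives the result. ∎

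### A.2 Theorem 2: the upper bound under bounded distortion

We may assume $K\geq2$, so that $n\ge2$. We may also assume that the means are distinct. Indeed, perturb the means slightly and keep the weights. Then (2) holds with $f$ replaced by $f\circ\pi$, where the nondecreasing map $\pi$ rounds to the nearest original pairwise distance. Lemma 2 lets us pass to the limit.

Fix $m\in\{1,\dots,n-1\}$. Let $S_1,\dots,S_r$ be the sets with $n_S=m$ and nonempty lifetime. No two of them are nested, so their lifetimes are disjoint. Pick $\theta_i$ in the lifetime of $S_i$, and number the sets so that $\theta_1<\dots<\theta_r$. We shall prove that

$$
r\le30\,K\,n^{3/2}\sqrt R .\tag{9}
$$

The theorem follows, since Lemma 1 then gives $N\le1+2(n-1)\cdot30Kn^{3/2}\sqrt R$.

*Step $i$* is the passage from $S_i$ to $S_{i+1}$. Its entering and leaving sets are $A=S_{i+1}\setminus S_i$ and $B=S_i\setminus S_{i+1}$, with $1\le n_A=n_B\le n/2$. Its *duration*, *gain* and *separation* are

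$$
h_i=\theta_{i+1}-\theta_i,\qquad v_i=Y_A-Y_B,\qquad\gamma_i=\min_{k\in A,\,\ell\in B}|y_k-y_\ell| .
$$

The step is *ordered* if every mean in $A$ exceeds every mean in $B$. Otherwise it is *tangled*.

#### A.2.1 One step

**Lemma 3.** *(a) Every step satisfies $h_iv_i\ge4f(\gamma_i)$. In particular $v_i>0$.*

*(b) An ordered step satisfies $v_i\ge\gamma_i$.*

*(c) Suppose that step $i$ is tangled and $\gamma_i\ge g>0$. Put $s(g)=4Rnf(2g)/g$. Then $Y_{S_j}-Y_{S_{i+1}}\ge g/4$ whenever $\theta_j\ge\theta_{i+1}+s(g)$.*

*Proof.* Write $S=S_i$, $T=S_{i+1}$, $\theta=\theta_i$, $\theta'=\theta_{i+1}$ and $h=h_i$. By Lemma 1, $S$ maximizes $\Phi$ at some $(\theta,t)$ and $T$ maximizes it at some $(\theta',t')$. For $P\subseteq A$ and $Q\subseteq B$, define the nonnegative numbers

$$
\Delta_P=\Phi_T(\theta',t')-\Phi_{T\setminus P}(\theta',t'),\qquad \Delta_Q=\Phi_T(\theta',t')-\Phi_{T\cup Q}(\theta',t').
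$$

Add $\Phi_S(\theta,t)-\Phi_{S\cup P}(\theta,t)\ge0$ to the first and $\Phi_S(\theta,t)-\Phi_{S\setminus Q}(\theta,t)\ge0$ to the second. The identity $c(U\cup U')=c(U)+c(U')-2w(U,U')$ for disjoint sets gives

$$
\begin{aligned}
\Delta_P&\le \phantom{-}hY_P-(t'-t)n_P+2w(P,A\setminus P)-2w(P,B),\\
\Delta_Q&\le -hY_Q+(t'-t)n_Q+2w(Q,B\setminus Q)-2w(Q,A).
\end{aligned}\tag{10}
$$

Taking $P=A$ and $Q=B$ and adding, we get $hv_i\ge4w(A,B)\ge4f(\gamma_i)$. This is (a). Part (b) follows from $v_i=n_A(\bar y_A-\bar y_B)$.

For (c), list $A\cup B$ by increasing mean. Cut the list into maximal runs that lie within $A$ or within $B$. Since the step is tangled, some run $P\subseteq A$ is followed by a run $Q\subseteq B$, and then $\bar y_Q-\bar y_P\ge g$.

Between any element of $P$ and any element of $A\setminus P$ lies an element of $B$. The two are therefore at distance at least $2g$, and (2) gives $w(P,A\setminus P)\le Rf(2g)\,n_Pn_A$. Likewise $w(Q,B\setminus Q)\le Rf(2g)\,n_Qn_B$. Divide the two lines of (10) by $n_P$ and $n_Q$ and add:

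$$
\frac{\Delta_P}{n_P}+\frac{\Delta_Q}{n_Q}\le h(\bar y_P-\bar y_Q)+2Rf(2g)(n_A+n_B)\le2Rnf(2g).
$$

Let $Z$ be the random set equal to $T\setminus P$ with probability $1/(2n_P)$, to $T\cup Q$ with probability $1/(2n_Q)$, and to $T$ otherwise. Then

$$
\mathbb E\,n_Z=m,\qquad\mathbb E\,Y_Z\ge Y_T+\frac g2,\qquad\mathbb E\,\Phi_Z(\theta',t')\ge\Phi_T(\theta',t')-Rnf(2g).
$$

Let $U=S_j$ and $u=\theta_j-\theta'\ge s(g)$. The set $U$ maximizes $\Phi$ at some $(\theta_j,t_j)$, so its value there is at least the expected value of $Z$. As $n_U=\mathbb E\,n_Z$, this comparison does not depend on $t_j$, and it reads

$$
\Phi_U(\theta',t')+uY_U\ \ge\ \mathbb E\,\Phi_Z(\theta',t')+u\,\mathbb E\,Y_Z .
$$

Since $\Phi_U(\theta',t')\le\Phi_T(\theta',t')$, we conclude that $Y_U-Y_T\ge g/2-Rnf(2g)/u\ge g/4$. ∎

We record a consequence of (a). Consider a family of steps with separations at most $d$, total duration at most $H$ and total gain at most $V$. Each satisfies $\sqrt{h_iv_i}\ge2\sqrt{f(d)}$. By the Cauchy–Schwarz inequality, their number is at most

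$$
\sqrt{\frac{HV}{4f(d)}} .\tag{11}
$$

#### A.2.2 One scale of separation

**Lemma 4.** *Consider consecutive steps with total gain at most $V$, and let $0<g\le V$. At most $6.5\,(V/g)\sqrt{Rn}$ of them have separation in $[g,2g)$.*

*Proof.* By Lemma 3(b), at most $V/g$ of the steps with such a separation are ordered.

Among the tangled ones, select *leaders* as follows. The first is a leader. After a leader $i$, the next leader is the first one that ends later than $\theta_{i+1}+s(g)$. By Lemma 3(c), $Y$ increases by at least $g/4$ between the ends of two successive leaders. So the number $J$ of leaders is at most $1+4V/g\le5V/g$.

Every other tangled step under consideration lies within $[\theta_{i+1},\theta_{i+1}+s(g)]$ for some leader $i$. Their total duration is at most $Js(g)$. By (11) with $d=2g$, their number is at most $\sqrt{JRnV/g}\le(V/g)\sqrt{5Rn}$.

The total is at most $(V/g)(6+\sqrt{5Rn})$, and $Rn\ge2$ gives the claim. ∎

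#### A.2.3 Gaps that are not crossed

A *gap* is the difference between two consecutive means. There are $K-1$ gaps.

**Lemma 5.** *If a gap $\delta$ satisfies $\theta\delta>Rnf(\delta)$, then the set $U$ of groups above this gap is a level set at $\theta$.*

*Proof.* Let $P\subseteq U$ be the set on which $x$ attains its minimum over $U$. Then $\tau_{k\ell}=-1$ for $k\in P$ and $\ell\in U\setminus P$. The equality in (4) gives $n_P\min_Ux\ge\theta Y_P-w(P,U^c)$, and so

$$
\min_Ux\ge\theta\min_Uy-Rf(\delta)\,n_{U^c}.
$$

Symmetrically, $\max_{U^c}x\le\theta\max_{U^c}y+Rf(\delta)\,n_U$. Hence $\min_Ux-\max_{U^c}x\ge\theta\delta-Rnf(\delta)>0$. ∎

#### A.2.4 Summing over the scales

Let $\mathcal G$ be the set of numbers $G=2^j$, $j\in\mathbb Z$, such that some gap lies in $[G,2G)$. For $G\in\mathcal G$, put

$$
\vartheta(G)=\frac{Rnf(G)}G,\qquad D_G=\sum_{\text{gaps }\delta<2G}\delta\ \ge\ G .
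$$

The function $\vartheta$ is strictly decreasing. Let $G^+$ be the next larger element of $\mathcal G$, with the convention $\vartheta(G^+)=0$ when $G$ is the largest.

For $\theta>\vartheta(\min\mathcal G)$, Lemma 5 applies to all gaps and determines all level sets, so no step starts there. Every step thus starts in one of the intervals $(\vartheta(G^+),\vartheta(G)]$. Fix $G$ and consider the steps that start in its interval. They are consecutive.

For $\theta>\vartheta(G^+)$, Lemma 5 applies to every gap of length at least $2G$, since such a gap is at least $G^+$. These gaps cut the groups into blocks of diameter at most $D_G$. Level sets are nested, so a level set with $n_S=m$ consists of part of one block together with all higher blocks. This block can be chosen to depend only on $m$.

Consequently, our steps have separation at most $D_G$ and total gain at most $V=nD_G/2$. Note that $V\ge D_G\geq G$. We count them in three classes.

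- At most one step ends after $\vartheta(G)$.
- The other steps have total duration at most $\vartheta(G)$. By (11), at most $\frac12\sqrt{RnV/G}$ of them have separation below $G$.
- Apply Lemma 4 with $g=G,2G,4G,\dots$, as long as $g\le D_G$. It shows that at most $13\,(V/G)\sqrt{Rn}$ steps have separation at least $G$.

The sum is at most $15\,(V/G)\sqrt{Rn}=7.5\,(D_G/G)\,n^{3/2}\sqrt R$. Finally,

$$
\sum_{G\in\mathcal G}\frac{D_G}G\le\sum_{\text{gaps }\delta}\ \sum_{j:\,2^j>\delta/2}\frac\delta{2^j}\le4(K-1).
$$

Hence $r-1\le30(K-1)n^{3/2}\sqrt R$, which implies (9). ∎

### A.3 Theorem 3: optimality of the square root

#### A.3.1 The instance

Let $L=q^2$, $\rho=(q+2)^2$, and $u_i=\rho^i$ for $0\le i<q$. For $0\le i<q$ and $1\le r\le L$, create two *inner* groups $a_{ir}$ and $b_{ir}$, with means $u_i$ and $-u_i$. Add two groups $\oplus$ and $\ominus$, with means $\Omega$ and $-\Omega$. There are $2q^3+2$ groups, all of size one.

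For $k\in\{a_{ir},b_{ir}\}$, put

$$
\eta_k=u_i^2(2r-L-1)+\rho^qy_k .
$$

Then $|\eta_k|\le W:=2\rho^{2q-1}$. Define preliminary weights by

$$
w^0(a_{ir},b_{jr'})=2u_iu_j\quad(i\ne j),\qquad w^0(\oplus,k)=W-\eta_k,\qquad w^0(\ominus,k)=W+\eta_k ,
$$

and let all others be zero. The actual weights are $w=w^0+n^{-2}$. They lie in $[n^{-2},\rho^{2q}]$, so multiplying them by $n^2$ puts them in $[1,R]$ without changing $N$.

Take $\Omega$ larger than the sum of all the weights $w$. For $\theta\ge1$, every maximizer of $\Phi_S(\theta,0)$ then contains $\oplus$ and not $\ominus$. We consider only such sets $S$.

#### A.3.2 The cut as a square

For an inner group $k$, let $s_k=1$ if $k\in S$ and $s_k=-1$ otherwise. Define $d_i$ and $e_i$ by

$$
u_i\sum_rs_{a_{ir}}=e_i+d_i,\qquad u_i\sum_rs_{b_{ir}}=e_i-d_i ,
$$

and let $d=\sum_id_i$ and $e=\sum_ie_i$. Both sums over $r$ have the parity of $L$. Hence $d_i/u_i$ and $e_i/u_i$ are integers in $[-L,L]$. Moreover $Y_S=\Omega+d$.

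Let $c^0$ be the cut function of $w^0$. Up to constants independent of $S$, the pairs of inner groups contribute

$$
-\sum_{i\ne j}(e_i+d_i)(e_j-d_j)=d^2-e^2+\sum_i(e_i^2-d_i^2)
$$

to $c^0(S)$, and the pairs containing $\oplus$ or $\ominus$ contribute $\sum_k\eta_ks_k$.

For any signs $s_1,\dots,s_L$,

$$
\sum_r(2r-L-1)s_r\ \ge\ \tfrac12\Big[\Big(\sum_rs_r\Big)^2-L^2\Big].
$$

Indeed, with $p$ positive signs, the left side is smallest exactly when they come first. Its value is then $2p(p-L)$, which equals the right side. Therefore

$$
\sum_k\eta_ks_k=\text{const}+\sum_i(e_i^2+d_i^2)+2\rho^qd+X ,
$$

where $X$ is a nonnegative integer. It vanishes exactly when the positive signs come first in each of the $2q$ lists $(a_{ir})_r$ and $(b_{ir})_r$.

For $\theta=2\rho^q+2d^*$, these formulas give

$$
c^0(S)-\theta Y_S=\text{const}+(d-d^*)^2+\Big(2\sum_ie_i^2-e^2\Big)+X .\tag{12}
$$

**The term $2\sum_ie_i^2-e^2$ is positive unless all $e_i$ vanish.** Let $i$ be the largest index with $e_i\ne0$. The claim is clear if $i=0$. Otherwise, put $\mu=|e_i|/u_{i-1}\ge\rho$ and $\mu'=|e_{i-1}|/u_{i-1}\le L$. We have $\sum_{j<i-1}|e_j|\le u_{i-1}L/(\rho-1)<u_{i-1}$. So the term, divided by $u_{i-1}^2$, is at least

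$$
2\mu^2+2\mu'^2-(\mu+\mu'+1)^2=(\mu-\mu'-1)^2-4\mu'-2\ \ge\ (4q+3)^2-4q^2-2>0 .
$$

#### A.3.3 Counting the level sets

Choose digits $p_0,\dots,p_{q-1}\in\{0,\dots,L\}$, and let $d^*=\sum_iu_i(2p_i-L)$. Since $L<\rho$, different choices give different values of $d^*$. Also $|d^*|\le\rho^q-1$, so $\theta\ge2$.

The last three terms of (12) are nonnegative integers. They all vanish for exactly one set $S$. It consists of $\oplus$ and, for each $i$, of the first $p_i$ groups $a_{ir}$ and the first $L-p_i$ groups $b_{ir}$. This set minimizes (12) with a margin of at least $1$.

Since $0\le c-c^0\le1/4$, it is the unique maximizer of $\Phi(\theta,0)$. By Lemma 1 it is a level set.

We have found $(L+1)^q$ level sets, all of size $qL+1$. Their lifetimes are disjoint, so their left endpoints are distinct kinks. Therefore

$$
N\ge q^{2q}=\frac{\rho^q}{(1+2/q)^{2q}}\ge\frac{\rho^q}{55}=\frac{\sqrt R}{55\,n}.\qquad∎
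$$

### A.4 Theorem 4: three features

Apply Theorem 1 with all group sizes equal to $m=8K-5$. This gives means $y_k$ and weights $w_{k\ell}>0$ whose path has $2^K-K$ segments. Rescale the means so that $m|y_k|<1/2$.

**The configuration.** Let $\Lambda=\{2,\frac52,3,\dots,2K\}$, a set with $4K-3$ elements. *Body $k$* consists of

- the row $\{(\frac12,s,2k):s\in\Lambda\}$,
- the column $\{(-\frac12,2k,s):s\in\Lambda\}$,
- the hinge $(my_k,2k,2k)$.

It has $m$ points, and the mean of their first coordinates is $y_k$. Each body is connected by pairs of points at distance less than $1$.

Points of different bodies are at distance greater than $1$, except for the *contacts*

$$
(\tfrac12,2\ell,2k)\ \text{in body }k\qquad\text{and}\qquad(-\tfrac12,2\ell,2k)\ \text{in body }\ell,\qquad k\ne\ell ,
$$

which are at distance exactly $1$. Each pair of bodies has two contacts, and no point belongs to two contacts.

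For large $\sigma$, move the row point of each contact along the first axis, so that the contact has length

$$
\big(1-\sigma^{-1}\log(w_{k\ell}/2)\big)^{1/\nu}.
$$

Call the resulting points $\mathbf y_i^\sigma$. They converge to the original points as $\sigma\to\infty$. Put

$$
W^\sigma_{ij}=\exp\big\{\sigma\big(1-\|\mathbf y_i^\sigma-\mathbf y_j^\sigma\|_2^\nu\big)\big\}.
$$

This weight equals $w_{k\ell}/2$ on each contact between bodies $k$ and $\ell$. It tends to $0$ on all other pairs from different bodies. It tends to infinity on pairs whose original distance is less than $1$.

**The limit path.** Fix $\lambda>0$. Let $F_\sigma$ be the criterion (1) for the first coordinates of the $n$ points, with unit sizes and weights $W^\sigma$. Let $b^\sigma$ be its minimizer.

On vectors that are constant on each body, $F_\sigma$ converges to a function $F$. Up to an additive constant, $F$ is the criterion of the $K$-group instance.

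Both $b^\sigma$ and $F_\sigma(b^\sigma)\le F_\sigma(0)$ are bounded. Since each body is connected by weights tending to infinity, every limit point $b$ of $b^\sigma$ is constant on each body. Drop from $F_\sigma(b^\sigma)$ all the penalty terms other than the contacts. Along the corresponding subsequence, we obtain

$$
F(b)\le\liminf F_\sigma(b^\sigma)\le\lim F_\sigma(b')=F(b')
$$

for every $b'$ that is constant on each body. So $b$ is the solution of the $K$-group instance.

The paths thus converge pointwise on $(0,\infty)$ to a path with $2^K-K$ segments. By Lemma 2, the path $\lambda\mapsto b^\sigma$ has at least $2^K-K$ segments for all large $\sigma$.

**Back to the given bandwidth.** Fix such a $\sigma$ and dilate the points by $(\sigma/\alpha)^{1/\nu}$. The weights of (5) become $e^{-\sigma}W^\sigma_{ij}$. Neither this constant factor nor the dilation of the data changes the number of segments. The first coordinate of the path of (5) therefore has at least $2^K-K$ segments, and so does the whole path. ∎
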